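# Gaussian Estimation under Unknown Truncation: Sharp Exponents from Surface Area

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a $d$-dimensional Gaussian from samples conditioned on an unknown set of constant mass and Gaussian surface area at most $\Gamma$. Existing algorithms reach total variation error $\varepsilon$ in time $d^{\Gamma^2\mathrm{poly}(1/\varepsilon)}$. We determine, up to constant factors, the optimal exponent of $d$ for both statistical query algorithms and sample size, and we show that the two differ. We give an algorithm with running time $d^{O(\Gamma^2/\varepsilon^2)}$ for arbitrary mean and covariance, together with a matching statistical query lower bound. The optimal sample size has the smaller exponent $\Theta\big(\Gamma^2/(\varepsilon^2\log(1/\varepsilon))\big)$. The logarithmic gain comes from an inner approximation theorem, which shows that most of a set of bounded surface area is captured, with very little excess, by a dimension-free number of low-degree polynomial thresholds. Both lower bounds hold for identity covariance and for every $\Gamma\ge1$.

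## 1 Introduction

Data are often recorded only when they pass a filter that the analyst cannot inspect. The basic model of this situation is a Gaussian conditioned on an unknown survival set. Some restriction on the set is necessary [4]. The standard general-purpose restriction, introduced in [13], is a bound on its Gaussian surface area, which covers convex sets, intersections of halfspaces and polynomial threshold sets. This paper determines how the cost of estimation grows with the dimension under that assumption.

The difficulty is that a shift of the mean by $\varepsilon$ can be compensated by holes of total mass about $\varepsilon$. A surface area bound limits how finely the holes can be spread, and hence how well they can be hidden. Hiding them from all polynomial moments of degree $k$ turns out to cost area $\varepsilon\sqrt k$. Hiding them from arbitrary functions of a few such polynomials costs $\varepsilon\sqrt{k\log(1/\varepsilon)}$. These two costs give the computational and the statistical exponent.

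### 1.1 Previous works

**Truncated Gaussians.** Daskalakis, Gouleakis, Tzamos and Zampetakis [4] gave a polynomial-time estimator for a known survival set. Kontonis, Tzamos and Zampetakis [13] treated unknown sets of surface area $\Gamma$ with $d^{O(\Gamma^2/\varepsilon^8)}$ samples, for diagonal or nearly isotropic covariances. Lee, Mehrotra and Zampetakis [16] allowed any covariance, with exponent $\Gamma^2\mathrm{poly}(1/\varepsilon)$. More structure permits polynomial time: see [16, 18] for halfspaces, [23] for an approach through low-degree moments, and [14] for regression with responses truncated to a union of intervals.

**Lower bounds.** The sample lower bound of [13] is exponential in $d$ and uses sets of surface area of order $d$. For constant surface area, Diakonikolas, Kane, Pittas and Zarifis [7] proved a statistical query lower bound $d^{(1/\varepsilon)^{\Omega(1)}}$, on instances that can be learned from polynomially many samples. These results determine neither the computational exponent nor the sample size. Our query bound uses hidden subspaces, as in [7, 8], with a set built from the spherical cubes of Kindler, O'Donnell, Rao and Wigderson [11]. Our sample bound uses the near-independence of the values of a random polynomial, as De, Li, Nadimpalli and Servedio [5] do for detecting truncation.

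**Polynomial approximation.** Klivans, O'Donnell and Servedio [12] deduced low-degree approximation from surface area through an inequality of Ledoux [15]. Pesenti, Slot and Wiedmer [21] obtained degree $\widetilde O(\Gamma^2/\varepsilon^2)$ in $L^1$. We go below degree $\Gamma^2/\varepsilon^2$ by allowing several polynomials and requiring high accuracy on one side only. The proof uses a qualitative form of the polynomial decompositions of Kane [10] and De and Servedio [6].

**Convex losses.** Our initialization estimates a density ratio by noise-contrastive estimation [9] and fits its logarithm by least squares under the observed measure. This fit is the entropic analogue of the variance loss that Andrade, Peyré and Poon [2] obtain as a limit of sharpened Fenchel–Young losses. With the exact ratio, the loss vanishes at the true parameter for every survival set.

### 1.2 Contributions

The main results are Theorems 1 and 2 in Section 2. Their proofs divide as follows.

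- **An efficient estimator.** Section 3 gives a refinement step that turns error $\delta$ into $O(\varepsilon+\delta^2)$ using moments of degree $\lceil\Gamma^2/\varepsilon^2\rceil$.

- **Inner approximation and sample size.** Section 4 proves the inner approximation theorem, Theorem 9, and deduces an estimator whose exponent is smaller by a factor of order $\log(1/\varepsilon)$.

- **Matching lower bounds.** Section 5 shows that each exponent is optimal in its model. The bound on the sample size holds for all estimators.

## 2 Estimation under unknown truncation

This section fixes the model, states the results, and collects the Gaussian inequalities used later. We write $\gamma$ for the standard Gaussian in any dimension, and $\varphi,\Phi$ for its one-dimensional density and distribution function. Gaussians are nondegenerate and are identified with their densities.

**Surface area.** For $u\in L^1(\gamma)$, let
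$$
|Du|=\inf\Big\{\liminf_j\int|\nabla u_j|\,d\gamma:\ u_j\in W^{1,1}(\gamma),\ u_j\to u\text{ in }L^1(\gamma)\Big\},
$$
and set $\operatorname{Per}(S)=|D1_S|$. This is at most the surface area defined through neighborhoods in [12], and the two agree for piecewise smooth boundaries. It is invariant under rotations and complements. Multiplying $[0,1]$-valued approximants gives
$$
\begin{aligned}
\operatorname{Per}(A\cap B)&\le\operatorname{Per}(A)+\operatorname{Per}(B),\\
\operatorname{Per}(A\times B)&\le\operatorname{Per}(A)\gamma(B)+\gamma(A)\operatorname{Per}(B).
\end{aligned}\tag{1}
$$
For $q=\mathcal N(\mu,\Sigma)$, put $\operatorname{Per}_q(S)=\operatorname{Per}(\Sigma^{-1/2}(S-\mu))$.

**Observations.** Fix $\alpha\in(0,1/2]$, $\Gamma\ge1$ and $d\ge2$. A Gaussian $q$ and a Borel set $S\subset\mathbb R^d$ form an *admissible pair* if
$$
q(S)\ge\alpha,\qquad \operatorname{Per}_q(S)\le\Gamma .
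$$
We observe independent samples from $\nu=q(\cdot\mid S)$. An *$\varepsilon$-estimator* knows $\alpha,\Gamma,\varepsilon$ and returns a Gaussian $\hat q$. For every admissible pair, it must satisfy $\mathrm{TV}(\hat q,q)\le\varepsilon$ with probability at least $2/3$.

**Statistical queries.** A query is a measurable function $\psi:\mathbb R^d\to[-1,1]$. An oracle of tolerance $\tau$ may answer with any number within $\tau$ of $\mathbb E_\nu\psi$. Queries may be adaptive and randomized, and an estimator must succeed against every such oracle.

### 2.1 Main results

Throughout, $c,C>0$ depend only on $\alpha$ and may change from line to line. We assume $0<\varepsilon\le\varepsilon_0(\alpha)$ for a small constant $\varepsilon_0(\alpha)$, and we set
$$
m=\frac{\Gamma^2}{\varepsilon^2},\qquad \ell=\frac{\Gamma^2}{\varepsilon^2\log(1/\varepsilon)} .
$$
Running time counts operations on real numbers.

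**Theorem 1 (Running time).**

(a) *There is an $\varepsilon$-estimator with sample size and running time at most $d^{Cm}$. On pairs with $\Sigma=I$ and $|\mu|\le1$, it can be implemented with $d^{Cm}$ queries of tolerance $d^{-Cm}$.*

(b) *If $d\ge m^2$, every $\varepsilon$-estimator making $N$ queries of tolerance $\tau$ satisfies $N/\tau^2\ge d^{cm}$. This holds even on pairs with $\Sigma=I$ and $|\mu|\le1$.*

**Theorem 2 (Sample size).**

(a) *There is a finite $K(\alpha,\Gamma,\varepsilon)$ such that, for every $d$, some $\varepsilon$-estimator uses at most $K(\alpha,\Gamma,\varepsilon)\,d^{C\ell}$ samples.*

(b) *If $d\ge\ell^2$, every $\varepsilon$-estimator uses at least $d^{c\ell}$ samples. This holds even on pairs with $\Sigma=I$ and $|\mu|\le1$.*

Thus, if $n^\star(d)$ is the optimal sample size, the lower and upper limits of $\log n^\star(d)/\log d$ as $d\to\infty$ are both of order $\ell$. The factor $K$ comes from a compactness argument, and we give no explicit bound on it.

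### 2.2 Gaussian inequalities

Norms $\|\cdot\|_p$ are taken in $L^p(\gamma)$, and $\Pi_k$ is the orthogonal projection onto polynomials of degree at most $k$. Let $X,W$ be independent standard Gaussian vectors, and define
$$
X_t=e^{-t}X+\sqrt{1-e^{-2t}}\,W,\qquad T_tu(X)=\mathbb E[u(X_t)\mid X].
$$
The operator $T_t$ multiplies Hermite polynomials of degree $k$ by $e^{-kt}$. We use three standard facts.

- **(G1) Hermite tails.** $\|v-\Pi_kv\|_2^2\le\|\nabla v\|_2^2/k$.
- **(G2) Hypercontractivity [20].** A polynomial $P$ of degree at most $k$ satisfies $\|P\|_p\le(p-1)^{k/2}\|P\|_2$ for $p\ge2$. Every Borel set $A$ satisfies $\mathbb P(X\in A,X_t\in A)\le\gamma(A)^{2/(1+e^{-t})}$.
- **(G3) Anti-concentration [3].** A nonzero polynomial $P$ of degree at most two satisfies $\gamma(|P|\le\xi\|P\|_2)\le C\sqrt\xi$. Consequently, $\int_AP^2d\gamma\ge c\,\gamma(A)^5\|P\|_2^2$.

Below, a *quadratic* is a polynomial of degree at most two. The first lemma is Ledoux's semigroup estimate [15].

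**Lemma 3 (Smoothing).** *Let $\operatorname{Per}(S)\le\Gamma$ and $u_t=T_t1_S$. Then*
$$
\|u_t-1_S\|_1=\mathbb P\big(1_S(X)\ne1_S(X_t)\big)\le2\Gamma\sqrt t,
$$
$$
|\nabla u_t|\le t^{-1/2},\qquad \|\nabla u_t\|_2^2\le\Gamma t^{-1/2}.
$$
*In particular, $\|1_S-\Pi_k1_S\|_2^2\le6\Gamma/\sqrt k$.*

*Proof.* On the path $\theta\mapsto X\cos\theta+W\sin\theta$, position and velocity are independent standard Gaussians. Integrating up to $\arccos(e^{-t})\le\sqrt{2t}$ gives $\mathbb E|u(X)-u(X_t)|\le2\sqrt t\,\|\nabla u\|_1$, and the first bound follows by approximation. Gaussian integration by parts gives $|\nabla u_t|\le(e^{2t}-1)^{-1/2}$. The identity $\nabla T_t=e^{-t}T_t\nabla$ and approximation give $\|\nabla u_t\|_1\le\Gamma$, hence the $L^2$ bound. For the last claim, apply (G1) to $u_{1/k}$. ∎

The next lemma shows that a Gaussian is determined, with linear error, by the shape of its density on any set of constant mass.

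**Lemma 4 (Quadratic tilts).** *Let $g$ be a Gaussian, and take norms in $L^2(g)$.*

(i) *If $P$ is a quadratic with $\|P\|\le1/20$, then $\|e^P-1\|\le C\|P\|$ and $\|e^P-1-P\|\le C\|P\|^2$. Moreover, $e^Pg$ is proportional to a Gaussian $g'$ with $\mathrm{TV}(g,g')\le C\|P\|$.*

(ii) *Let $g'$ be a Gaussian, $\lambda>0$ and $g(A)\ge\alpha/2$. If $\int_A|g-\lambda g'|\le\delta\le c$, then $\|\log(\lambda g'/g)\|\le C\delta$ and $\mathrm{TV}(g,g')\le C\delta$.*

*Proof.* By (G2), $\|P^j\|/j!\le(2e\|P\|)^j$. Summing the exponential series gives both norm bounds in (i), and normalizing gives $\mathrm{TV}(g,g')\le\mathbb E_g|e^P-1|$.

For (ii), let $P=\log(\lambda g'/g)$. By Markov's inequality, $|e^P-1|\le4\delta/\alpha$ on a set of $g$-mass at least $\alpha/4$. On that set $|P|\le8\delta/\alpha$, so (G3) gives $\|P\|\le C\delta$. Now apply (i). ∎

## 3 An efficient estimator

The estimator first reaches a small constant error and then repeats a convex refinement step. The analysis of that step has two parts: a bound on the residual at the true parameter, and a curvature bound for the loss.

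**Access to the data.** Let $M=d^{O(m)}$. If $\mathbb E\psi^2\le M$ under $\nu$ or $\gamma$, clipping $\psi$ at $\pm M^2$ changes its mean by at most $1/M$. The mean can therefore be estimated to accuracy $2/M$ by one query of tolerance $M^{-3}$, or by $M^{O(1)}$ fresh samples with failure probability $e^{-M}$.

We also minimize expectations of convex $1$-Lipschitz losses of linear predictors. The dimension, the radius of the coefficient ball and the second moments of the features will be at most $M$. Projected subgradient descent then reaches accuracy $1/M$ using $M^{O(1)}$ mean estimates of accuracy $M^{-O(1)}$. We condition on all these estimates being accurate.

**Proposition 5 (Initialization).** *For each fixed $\delta_0>0$, a Gaussian $g$ with $\mathrm{TV}(g,q)\le\delta_0$ can be computed with probability at least $0.9$ in time $d^{O(\Gamma^2)}$. The implied constant depends on $\alpha$ and $\delta_0$. If $\Sigma=I$ and $|\mu|\le1$, only mean estimates are used.*

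This proposition is proved in Appendix A.

**Proposition 6 (Refinement).** *There are constants $\delta_1,C_1>0$ with the following property. From a Gaussian $g$ with $\mathrm{TV}(g,q)\le\delta\le\delta_1$, one can compute in time $d^{O(m)}$, using only mean estimates, a Gaussian $g^+$ such that*
$$
\mathrm{TV}(g^+,q)\le C_1(\varepsilon+\delta^2).
$$

*Proof of Theorem 1(a).* Apply Proposition 5 with $\delta_0=\min\{\delta_1,1/(2C_1)\}$. Each refinement replaces an error $\delta\le\delta_0$ by at most $C_1\varepsilon+\delta/2\le\delta_0$. After $O(\log(1/\varepsilon))$ steps, the error is at most $3C_1\varepsilon$. Replacing $\varepsilon$ by a constant multiple finishes the proof. ∎

To prove Proposition 6, change coordinates so that $g=\gamma$. Write
$$
Q=\log\frac{dq}{d\gamma},\qquad a=q(S),\qquad f=\frac{d\nu}{d\gamma}=\frac{1_Se^Q}{a},\qquad \eta=\varepsilon+\delta^2,\qquad k=\lceil m\rceil .
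$$
Lemma 4 gives $\|Q\|_2\le C\delta$. Since $\|Q\|_2^2\ge\frac12\|I-\Sigma^{-1}\|_F^2$, we may assume $I/2\preceq\Sigma\preceq2I$.

### 3.1 Residual at the true parameter

The coefficient of $f$ on an orthonormal Hermite polynomial $h$ is $\mathbb E_\nu h$. For $\deg h\le k$, we have $\mathbb E_\nu h^2\le\|f\|_2\|h\|_4^2\le C3^k$. We can therefore compute a polynomial $\hat f$ with $\|\hat f-\Pi_kf\|_2\le\varepsilon$. As in [13, 17], we threshold it and set $\hat S=\{\hat f>1/2\}$.

**Lemma 7 (Residual).** *Let $P^\star=(1+Q)/a$. Then $\gamma(\hat S\triangle S)\le C\eta$ and $\|f-1_{\hat S}P^\star\|_1\le C\eta$.*

*Proof.* Apply Lemma 3 with $t=1/k$ in the coordinates where $q$ is standard. This gives $u:\mathbb R^d\to[0,1]$ with
$$
\mathbb E_q|u-1_S|\le2\varepsilon,\qquad |\nabla u|^2\le Ck,\qquad \mathbb E_q|\nabla u|^2\le Ck\varepsilon .
$$
For bounded $w\ge0$, splitting on the event $\{Q<-1\}$ gives
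$$
\mathbb E_\gamma w\le e\,\mathbb E_qw+C\delta^2\|w\|_\infty .
$$
Thus $\|u-1_S\|_2^2\le C\eta$ and $\|\nabla u\|_2^2\le Ck\eta$. By (G1), $\|1_S-\Pi_k1_S\|_2^2\le C\eta$.

Lemma 4 also gives $\|f-1_S/a\|_2\le C\delta$, so $\|\hat f-1_S/a\|_2^2\le C\eta$. Since $1/a\ge1$, we have $|\hat f-1_S/a|\ge1/2$ on $\hat S\triangle S$. This proves the first claim. For the second,
$$
a\|f-1_{\hat S}P^\star\|_1\le\|e^Q-1-Q\|_1+\gamma(\hat S\triangle S)+\|Q\|_2\,\gamma(\hat S\triangle S)^{1/2}\le C\eta .\qquad∎
$$

### 3.2 Curvature

A direct fit of the first two moments could lose a logarithm, because $\hat S\triangle S$ may lie in the tails. We instead use the convex loss
$$
\mathcal J(P)=\|T_1(f-1_{\hat S}P)\|_1
$$
on quadratics. The $L^1$ norm tolerates the residual of Lemma 7, and the smoothing makes the loss computable from moments.

**Lemma 8 (Curvature).** *Every quadratic $P$ satisfies $\|T_1(1_{\hat S}P)\|_1\ge c\|P\|_2$.*

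*Proof.* We have $\gamma(\hat S)\ge\alpha-\delta-C\eta\ge\alpha/2$. Let $w=T_1(1_{\hat S}P)$, and let $\tilde P$ be the quadratic with $T_1\tilde P=P$. Then $\|\tilde P\|_2\le e^2\|P\|_2$, and (G3) gives
$$
\langle w,\tilde P\rangle=\int_{\hat S}P^2d\gamma\ge c\|P\|_2^2 .
$$
Hence $\|w\|_2\ge c\|P\|_2$. Also $\|w\|_4\le\|P\|_4\le3\|P\|_2$. The claim follows from Hölder's inequality in the form $\|w\|_2^3\le\|w\|_1\|w\|_4^2$. ∎

*Proof of Proposition 6.* Consider the ball $\|P\|_2\le2/\alpha$, which contains $P^\star$. On this ball, replacing $T_1$ by $T_1\Pi_k$ changes $\mathcal J$ by at most $Ce^{-k}\le C\varepsilon$. The Hermite coefficients of $f$, and those of $1_{\hat S}h$ for $\deg h\le2$, are means under $\nu$ and $\gamma$. Once they are estimated, minimizing the truncated loss is an $L^1$ regression under $\gamma$. We thus obtain $\hat P$ with
$$
\mathcal J(\hat P)\le\mathcal J(P^\star)+C\varepsilon\le C\eta .
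$$
By Lemma 8, $c\|\hat P-P^\star\|_2\le\mathcal J(\hat P)+\mathcal J(P^\star)\le C\eta$.

Since $\mathbb E_\gamma e^Q=1$, Lemma 4 gives $|\mathbb E_\gamma Q|\le C\delta^2$. Therefore $|a\,\mathbb E_\gamma\hat P-1|\le C\eta$, and the quadratic $\hat Q=\hat P/\mathbb E_\gamma\hat P-1$ satisfies $\|\hat Q-Q\|_2\le C\eta$. The same bound holds in $L^2(q)$, by Cauchy–Schwarz, (G2) and $\|e^Q\|_2\le2$. Take $g^+\propto e^{\hat Q}\gamma=e^{\hat Q-Q}q$ and apply Lemma 4(i). ∎

## 4 Inner approximation and sample size

By Lemma 4, it is enough to find a region of constant mass that contains very few holes. This section shows that such a region can be described with polynomials of degree $O(\ell)$.

Let $\mathcal B(R,k)$ be the class of Boolean combinations of at most $R$ sets $\{P>0\}$ with $\deg P\le k$. This class is invariant under affine changes of coordinates.

**Theorem 9 (Inner approximation).** *Let $\kappa\in(0,1)$ and $k=\lceil144\,\ell/\kappa^2\rceil$. There is $R=R(\Gamma,\varepsilon,\kappa)$ with the following property. For every $d$ and every $S\subset\mathbb R^d$ with $\operatorname{Per}(S)\le\Gamma$, some $B\in\mathcal B(R,k)$ satisfies*
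$$
\gamma(B\setminus S)\le2\varepsilon,\qquad \gamma(S\setminus B)\le\kappa+2\varepsilon .
$$

### 4.1 A minimum-distance estimator

We first deduce the sample bound, using the minimum-distance method of Yatracos [22].

*Proof of Theorem 2(a).* Take $\kappa=\alpha/10$ in Theorem 9, and let $\mathcal A=\mathcal B(2R+1,k)$. Polynomial thresholds of degree $k$ have VC dimension at most $(d+1)^k$. By Sauer's lemma, $\mathcal A$ has VC dimension at most $C_R(d+1)^k$, where $C_R$ depends only on $R$. With $n=O(C_R(d+1)^k/\varepsilon^2)$ samples, the empirical measure $\nu_n$ thus satisfies $\sup_{\mathcal A}|\nu_n-\nu|\le\varepsilon$ with probability at least $2/3$. We work on this event.

Fix a countable list of admissible pairs whose conditional laws are dense, in total variation, among all admissible conditional laws. Select the first pair $(q',S')$ whose law $\nu'$ satisfies $\sup_{\mathcal A}|\nu_n-\nu'|\le2\varepsilon$, and return $q'$. Such a pair exists, and
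$$
\sup_{\mathcal A}|\nu-\nu'|\le3\varepsilon.\tag{2}
$$

Apply Theorem 9 to each of the two pairs in its own standard coordinates, obtaining $B$ and $B'$. Then $\nu(B)\ge0.8$ and $\nu'(B')\ge0.8$, so $\nu(B')\ge0.7$ by (2). The set $A=B\cap B'$ therefore has $\nu(A)\ge1/2$ and $q(A)\ge\alpha/2$.

Put $a=q(S)$ and $a'=q'(S')$. Every Borel set $E\subset A$ satisfies
$$
0\le \frac{q(E)}a-\nu(E)\le\frac{2\varepsilon}\alpha,\qquad 0\le \frac{q'(E)}{a'}-\nu'(E)\le\frac{2\varepsilon}\alpha .
$$
The set $\{q/a>q'/a'\}$ is a quadratic threshold set, so it splits $A$ into two members of $\mathcal A$. Applying (2) to both gives $\int_A|q/a-q'/a'|\le C\varepsilon$. By Lemma 4(ii), $\mathrm{TV}(q,q')\le C\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/C$ changes $\ell$ by a constant factor. ∎

### 4.2 Proof of the inner approximation theorem

The proof introduces new Gaussian coordinates, each of which is a polynomial in the original ones. A coordinate of degree $k$ decorrelates $k$ times faster than a linear one. We then apply hypercontractivity to the fast coordinates alone.

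The *$k$th chaos* is the span of the Hermite polynomials of degree exactly $k$. The following lemma is proved in Appendix B.

**Lemma 10 (Gaussian coordinates).** *Let $F_j$ be polynomials on $\mathbb R^{d_j}$ with uniformly bounded degrees and $L^2$ norms, and let $\xi>0$. After passing to a subsequence, there are integers $k_1,\dots,k_r\ge1$, a polynomial $\Psi$ on $\mathbb R^r$, and maps $Z_j=(Z_j^1,\dots,Z_j^r)$ such that:*

(i) *$Z_j^i$ belongs to the $k_i$th chaos, and $\|F_j-\Psi(Z_j)\|_2\le\xi$.*

(ii) *For every $t>0$, the pair $(Z_j(X),Z_j(X_t))$ converges in law to $(Y,Y')$. Here the pairs $(Y_i,Y_i')$ are independent and jointly Gaussian, with standard marginals and correlations $e^{-tk_i}$.*

*Proof of Theorem 9.* Suppose that no $R$ works. Then there are sets $S_j\subset\mathbb R^{d_j}$ with $\operatorname{Per}(S_j)\le\Gamma$ that have no valid approximation in $\mathcal B(j,k)$. Set
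$$
L=\log(1/\varepsilon),\qquad t=\frac1{kL},\qquad \zeta=\frac{\kappa\varepsilon}{100}.
$$
The choice of $k$ gives $\Gamma\sqrt t\le\kappa\varepsilon/12$.

**Passing to the limit.** By Lemma 3, the functions $1_{S_j}$ can be approximated to any fixed $L^2$ accuracy by polynomials whose degree does not depend on $j$. Lemma 10 then gives, along a subsequence, $\|1_{S_j}-\Psi(Z_j)\|_2^2\le\zeta/4$. The set $A=\{\Psi>1/2\}\subset\mathbb R^r$ has Lebesgue-null boundary, and
$$
\gamma\big(S_j\triangle\{Z_j\in A\}\big)\le\zeta.\tag{3}
$$
Lemma 3 and convergence in law yield
$$
\mathbb P\big(1_A(Y)\ne1_A(Y')\big)\le2\Gamma\sqrt t+2\zeta.\tag{4}
$$

**Freezing the slow coordinates.** Call coordinate $i$ *slow* if $k_i\le k$, and *fast* otherwise. For general correlations $\rho_i\in[0,1]$, the left side of (4) equals
$$
2\sum_{J}\Big(1-\prod_i\rho_i^{J_i}\Big)\,\widehat{1_A}(J)^2,
$$
where $\widehat{1_A}(J)$ are the orthonormal Hermite coefficients. This expression is nonincreasing in each $\rho_i$. Hence (4) remains true after raising the slow correlations to $1$ and the fast correlations to $e^{-tk}=e^{-1/L}$.

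Let $s(y)=\mathbb P(Y\in A\mid Y_{\rm slow}=y)$ and $u=\min\{s(y),1-s(y)\}$. Apply (G2) to the section of $A$ at $y$, or to its complement. Since $2/(1+e^{-1/L})\ge1+1/(4L)$, the conditional probability of disagreement is at least
$$
2\big(u-u^{1+1/(4L)}\big).
$$
This function of $u$ is concave. It equals $2(1-e^{-1/4})\varepsilon$ at $u=\varepsilon$, and $1-2^{-1/(4L)}$ at $u=1/2$. Both values are at least $\varepsilon/3$ for small $\varepsilon$. Therefore
$$
\mathbb P\big(\varepsilon\le s(Y_{\rm slow})\le1-\varepsilon\big)\le\frac{6(\Gamma\sqrt t+\zeta)}{\varepsilon}\le\kappa .
$$

**Returning to finite dimension.** The set $B_0=\{s>1-\varepsilon\}$ satisfies
$$
\mathbb P(Y_{\rm slow}\in B_0,\ Y\notin A)\le\varepsilon,\qquad \mathbb P(Y_{\rm slow}\notin B_0,\ Y\in A)\le\kappa+\varepsilon .
$$
Choose a finite union of boxes $B_1$ with $\gamma(B_0\triangle B_1)\le\zeta$, and let $B^{(j)}=\{(Z_j)_{\rm slow}\in B_1\}$. These sets belong to $\mathcal B(R_0,k)$ for some $R_0$ independent of $j$. The sets $A$ and $B_1$ have null boundaries, so convergence in law and (3) give
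$$
\limsup_j\gamma(B^{(j)}\setminus S_j)\le\varepsilon+2\zeta,\qquad \limsup_j\gamma(S_j\setminus B^{(j)})\le\kappa+\varepsilon+2\zeta .
$$
As $2\zeta<\varepsilon$, this contradicts the choice of $S_j$ for large $j$. ∎

## 5 Lower bounds

Both lower bounds start from a random thinning that exactly hides a shift of the mean. We then imitate this thinning by a set of small surface area, once against samples and once against queries.

### 5.1 A thinning that hides the mean

Write $x=(x_1,z)\in\mathbb R\times\mathbb R^D$ with $D=d-1$, and let $[u]_M=\max\{-M,\min\{u,M\}\}$. Set $\Delta=6\varepsilon$ and
$$
q_0=\gamma,\qquad q_1=\mathcal N(\Delta e_1,I),\qquad S_0=\{|x_1|\le3\},\qquad s(x_1)=e^{-\Delta([x_1]_3+3)} .
$$
For small $\varepsilon$, we have $\mathrm{TV}(q_0,q_1)=2\Phi(3\varepsilon)-1>2\varepsilon$. The slab $S_0$ has surface area at most $0.01$ under either Gaussian. In particular, $(q_0,S_0)$ is admissible. We call its conditional law $\nu_0$.

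The function $s$ is $\Delta$-Lipschitz and takes values in $[1-6\Delta,1]$. Moreover,
$$
1_{S_0}\,s\,q_1\propto\nu_0,\qquad \mathbb E_{q_1}[1_{S_0}s]\ge0.99.\tag{5}
$$
We will also use the following bound for independent uniform unit vectors $\omega,\omega'\in\mathbb R^D$:
$$
\mathbb E\langle\omega,\omega'\rangle^{2k}=\frac{(2k-1)!!}{D(D+2)\cdots(D+2k-2)}\le(k/D)^k.\tag{6}
$$

### 5.2 Application 1: Sample size

Here the coins of the thinning are replaced by the values of a single random polynomial.

*Proof of Theorem 2(b).* Let $k=\lfloor c_0\ell\rfloor$ for a small absolute constant $c_0$. Let $G\in(\mathbb R^D)^{\otimes k}$ have independent standard Gaussian entries, and define
$$
p(z)=\big\langle G,(z/|z|)^{\otimes k}\big\rangle,\qquad F(x)=s(x_1)-\Phi(p(z)),\qquad S_G=S_0\cap\{F>0\}.
$$

**Admissibility.** Fix $z\ne0$. The tensor $(z/|z|)^{\otimes k}$ has unit norm and is orthogonal to its derivatives. Hence $p(z)$ is standard Gaussian and independent of $\nabla p(z)$. Each of the $D-1$ tangential derivatives has variance $k/|z|^2$, and the radial derivative vanishes. Averaging over $z\sim\gamma$ gives
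$$
\mathbb E|\nabla p|^2=\frac{k(D-1)}{D-2}\le2k .
$$

Approximate $1_{\{F>0\}}$ by $u_\xi=\min\{1,F_+/\xi\}$, with $0<\xi\le\Delta$. Then
$$
|\nabla u_\xi|\le\xi^{-1}1_{\{0<F<\xi\}}\big(\Delta+\varphi(p)|\nabla p|\big).
$$
For fixed $x$, the event $\{0<F<\xi\}$ has probability $\xi$. On this event $\Phi(p)\ge1-7\Delta$, so $\varphi(p)\le C\Delta\sqrt{\log(1/\Delta)}$. By independence and Fatou's lemma,
$$
\mathbb E_G\operatorname{Per}_{q_1}(\{F>0\})\le C\varepsilon\sqrt{k\log(1/\varepsilon)}\le\Gamma/100 .
$$
By (5), $\mathbb E_G\,q_1(S_G)\ge0.99$. Two applications of Markov's inequality, together with (1), show that $(q_1,S_G)$ is admissible with probability at least $0.96$.

**Indistinguishability.** Generate $n$ samples from $\nu_G=q_1(\cdot\mid S_G)$ by rejection from $q_1$, defining $\nu_G$ arbitrarily if $S_G$ is null. Given the first $2n$ proposals, their values $p(z_i)$ form a centered Gaussian vector with covariance
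$$
\Lambda_{ij}=\big\langle z_i/|z_i|,\,z_j/|z_j|\big\rangle^k .
$$
We have $\mathrm{TV}(\mathcal N(0,\Lambda),\mathcal N(0,I))\le2\|\Lambda-I\|_F$. This follows from Pinsker's inequality when $\|\Lambda-I\|_F\le1/2$, and is trivial otherwise. By (6), the values can thus be coupled to independent standard Gaussians, independent of the proposals, with failure probability at most $4n(k/D)^{k/2}$.

With independent values, (5) shows that the accepted points are independent samples from $\nu_0$. At least $n$ of the $2n$ proposals are accepted with probability at least $0.98$. Therefore
$$
\mathrm{TV}\big(\mathbb E_G\,\nu_G^{\otimes n},\ \nu_0^{\otimes n}\big)\le0.02+4n(k/D)^{k/2}.
$$
The output of an $\varepsilon$-estimator is within $\varepsilon$ of $q_0$ with probability at least $2/3$ under $\nu_0^{\otimes n}$, and at most $1/3+0.04$ under the mixture. It follows that $n\ge\frac1{16}(D/k)^{k/2}$. For $d\ge\ell^2$, this is at least $d^{c\ell}$. ∎

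### 5.3 Application 2: Statistical queries

The factor $\sqrt{\log(1/\varepsilon)}$ above is the isoperimetric cost of a Gaussian tail. To avoid it, we build the holes from nearly round tiles. We use the following theorem of Kindler, O'Donnell, Rao and Wigderson [11]; see also Alon and Klartag [1].

**Theorem 11 (Spherical cubes).** *For every $r$, there is a set $\mathcal T\subset\mathbb R^r$ of volume one whose translates by $\mathbb Z^r$ tile $\mathbb R^r$, and whose Euclidean surface area is at most an absolute constant times $\sqrt r$.*

Selecting tiles according to a linear code makes their union invisible to any small set of coordinates.

**Proposition 12 (Holes with uniform marginals).** *Let $1\le b\le k$ be integers, $h=2^{-b}$ and $r=8k$. There is a set $H\subset\mathbb R^r$ with $\operatorname{Per}(H)\le Ch\sqrt k$ whose conditional probability under $\gamma$, given any $k$ coordinates, equals $h$.*

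*Proof.* Draw a uniform $b\times r$ matrix over $\mathbb F_2$. By Hoeffding's inequality, a fixed nontrivial combination of its rows has weight at most $k$ with probability at most $e^{-9k/4}$. Since $2^be^{-9k/4}<1$, there is a matrix for which all these combinations have weight above $k$. Its kernel $\mathcal C$ has $h2^r$ elements, and every nonzero element of $\mathcal C^\perp$ has weight above $k$.

On the torus $\mathbb R^r/2\mathbb Z^r$, with its uniform probability measure, let $\tilde H=\bigcup_{v\in\mathcal C}(v+\mathcal T)$. The Fourier coefficient of $1_{\tilde H}$ at $j\in\mathbb Z^r$ is
$$
2^{-r}\Big(\sum_{v\in\mathcal C}(-1)^{\langle j,v\rangle}\Big)\int_{\mathcal T}e^{-i\pi\langle j,y\rangle}\,dy .
$$
Suppose that $j\ne0$ has at most $k$ nonzero entries. The sum vanishes unless $j\bmod2\in\mathcal C^\perp$, which forces $j\in2\mathbb Z^r$. In that case the integrand is a nontrivial character of $\mathbb R^r/\mathbb Z^r$, and the integral vanishes because $\mathcal T$ tiles. Thus the conditional probability of $\tilde H$, given any $k$ coordinates, is $h$.

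Let $H$ be the preimage of $\tilde H$ under $y\mapsto(2\Phi(y_i))_{i\le r}$. This map acts coordinatewise, sends $\gamma$ to the uniform measure, and is $1$-Lipschitz. The marginal property is therefore preserved. Pulling back mollifications of $1_{\tilde H}$ gives $\operatorname{Per}(H)\le2^{-r}|\mathcal C|\,C\sqrt r\le Ch\sqrt k$. ∎

*Proof of Theorem 1(b).* Let $k=\lfloor c_0m\rfloor$ for a small absolute constant $c_0$. Choose $h=2^{-b}\in[6\Delta,12\Delta)$. For small $\varepsilon$ we have $1\le b\le k$, so Proposition 12 provides a set $H$.

**Adjusting the mass of the holes.** The function $\theta=(1-s)/h$ is $1$-Lipschitz with values in $[0,1]$. For $w\in\mathbb R^{k+1}$, put $U(w)=\sum_i\Phi(w_i)$ and
$$
E=\{(x_1,w):\ U(w)\bmod1<\theta(x_1)\}.
$$
Given any $k$ coordinates of $w\sim\gamma$, the variable $U\bmod1$ is uniform.

If $F$ is Lipschitz and $F\bmod1$ is uniform, smoothing the jumps of the floor function shows that $|D\lfloor F\rfloor|\le\mathrm{Lip}(F)$. Since $1_E=\lfloor U\rfloor-\lfloor U-\theta\rfloor$, the set $E$ has surface area at most $C\sqrt k$ under $\mathcal N(\Delta,1)\otimes\gamma$.

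Let $V$ be a uniformly random $(9k+1)\times D$ matrix with orthonormal rows. Write $Vz=(y,w)\in\mathbb R^{8k}\times\mathbb R^{k+1}$, and define
$$
S_V=S_0\setminus\{y\in H,\ (x_1,w)\in E\}.
$$
By (1),
$$
\operatorname{Per}_{q_1}(S_V)\le0.01+C\varepsilon\sqrt k\le\Gamma .
$$
Given $x_1$ and any $k$ coordinates of $(y,w)$, the removed event has probability $h\theta(x_1)=1-s(x_1)$. By (5), the pair $(q_1,S_V)$ is admissible, and its conditional law is $\nu_V=(1+g_V)\nu_0$, where
$$
g_V(x)=g(x_1,Vz),\qquad g(x_1,y,w)=\frac{1-1_H(y)1_E(x_1,w)}{s(x_1)}-1 .
$$
We have $|g|\le1$. For each $x_1$, the function $g(x_1,\cdot)$ is orthogonal to all polynomials of degree at most $k$.

**Correlations.** Let $V'$ be an independent copy of $V$. The covariance between the degree-$j$ Hermite components of $Vz$ and $V'z$ is given by $(VV'^\top)^{\otimes j}$. Expanding $g(x_1,\cdot)$ and averaging over $x_1$ therefore gives
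$$
|\langle g_V,g_{V'}\rangle_{\nu_0}|\le\|VV'^\top\|_{\rm op}^k .
$$
The operator norm is at most twice the maximum of $|\langle V^\top u,V'^\top u'\rangle|$ over $u,u'$ in a $1/4$-net of the unit sphere. Such a net has at most $9^{9k+1}$ points, so (6) yields $\mathbb E\|VV'^\top\|_{\rm op}^{2k}\le(Ck/D)^k$.

For a fixed query $\psi$, bound the operator $\mathbb E[g_V\otimes g_V]$ on $L^2(\nu_0)$ by its Hilbert–Schmidt norm. This gives
$$
\mathbb E_V\big(\mathbb E_{\nu_V}\psi-\mathbb E_{\nu_0}\psi\big)^2\le\big(\mathbb E\langle g_V,g_{V'}\rangle_{\nu_0}^2\big)^{1/2}\le(Ck/D)^{k/2}.
$$

**The oracle.** Run the estimator with the exact answers for $\nu_0$. Its queries are then independent of $V$. By Markov's inequality and a union bound, all these answers are also valid for $\nu_V$, except with probability $N\tau^{-2}(Ck/D)^{k/2}$. This run ends within $\varepsilon$ of $q_0$ with probability at least $2/3$, and such an output is wrong for $q_1$. Hence
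$$
N/\tau^2\ge\tfrac13\big(D/(Ck)\big)^{k/2}.
$$
For $d\ge m^2$ and small $c_0$, the right side is at least $d^{cm}$. ∎

## 6 Conclusion

For a Gaussian truncated to an unknown set of surface area at most $\Gamma$, the statistical query exponent is of order $\Gamma^2/\varepsilon^2$. The sample exponent is smaller by a factor of order $\log(1/\varepsilon)$. The gap arises because an unrestricted estimator can search over nonlinear functions of a few low-degree polynomials, and these reveal holes that low-degree moments miss.

Three questions are not answered here. The dimension-free factor in Theorem 2(a) is not explicit, so the logarithmic gain is established only as $d\to\infty$. The lower bounds concern dimensions that are large compared with the exponents. Finally, we have not determined the leading constants or their dependence on the survival mass $\alpha$.

## A Initialization

This appendix proves Proposition 5. We whiten the data as in [4], estimate the log density ratio by logistic regression, and project the estimate onto quadratics. The analysis uses an intermediate Gaussian, as in [16].

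*Proof of Proposition 5.*

**Whitening.** Work first in coordinates where $q$ is standard. By Cauchy–Schwarz, every quadratic $P$ satisfies
$$
|\mathbb E_\nu P-\mathbb E_qP|\le\alpha^{-1/2}\operatorname{Var}_q(P)^{1/2}.
$$
Hence the mean of $\nu$ has norm at most $C$, and its covariance is within $C$ of $I$ in Frobenius norm. By (G3), this covariance is at least $cI$. The fourth moments of the coordinates are bounded, so the empirical mean and covariance of $Cd^2$ samples obey bounds of the same form with probability $0.99$. After whitening by these empirical quantities,
$$
|\mu|\le C,\qquad \|\Sigma-I\|_F\le C,\qquad cI\preceq\Sigma\preceq CI.\tag{7}
$$
This step is skipped when $\Sigma=I$ and $|\mu|\le1$.

**Changes of measure.** Let $\gamma'$ be the centered Gaussian whose covariance is obtained from $\Sigma$ by replacing each eigenvalue $\lambda$ with $\max\{\lambda,1\}$. Consider one-dimensional Gaussians $g_1,g_2$ with means $\mu_1,\mu_2$ and variances $v_1,v_2\in[c,C]$. For $p\in(1,2]$ with $pv_2-(p-1)v_1\ge c/2$, direct integration gives
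$$
\log\int g_1^pg_2^{1-p}\le C\big((\mu_1-\mu_2)^2+(v_1-v_2)^2\big).
$$
Multiplying over an eigenbasis of $\Sigma$ and using (7), we obtain, for a small constant $\beta>0$,
$$
\Big\|\frac{dq}{d\gamma'}\Big\|_{L^2(\gamma')}+\Big\|\frac{d\gamma}{d\gamma'}\Big\|_{L^2(\gamma')}+\Big\|\frac{dq}{d\gamma}\Big\|_{L^{1+\beta}(\gamma)}+\Big\|\frac{d\gamma}{dq}\Big\|_{L^{1+\beta}(q)}\le C.\tag{8}
$$
By Hölder's inequality and (G2), the $L^2(\gamma)$ and $L^2(q)$ norms of a polynomial of degree $k\ge1$ are within a factor $C^k$. On quadratics, both are equivalent to the $L^2(\nu)$ norm, by (G3). Also, $\mathbb E_\gamma|w|\le C(\mathbb E_q|w|)^c$ whenever $|w|\le1$.

Write $d\nu/d\gamma=1_Se^{Q^\star}$, where $Q^\star=\log(dq/d\gamma)-\log q(S)$. By (8), $Q^\star$ has exponential tails under $\gamma$ and $q$, so $\int|Q^\star|^4d(\nu+\gamma)\le C$. By (7), $\mathbb E_{\gamma'}|\nabla Q^\star|^2\le C$.

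**The density ratio.** Consider the logistic risk
$$
\mathcal R(p)=\mathbb E_\nu\log(1+e^{-p})+\mathbb E_\gamma\log(1+e^p).
$$
It is $1$-Lipschitz in $L^1(\nu+\gamma)$. Its infimum $\mathcal R^\star$ corresponds to $p=Q^\star$ on $S$ and $p=-\infty$ elsewhere. Let $\sigma(u)=1/(1+e^{-u})$. The excess risk is an integral of Bernoulli relative entropies against $\nu+\gamma$, so Pinsker's inequality gives
$$
\mathcal R(p)-\mathcal R^\star\ge2\,\mathbb E_\nu\big(\sigma(p)-\sigma(Q^\star)\big)^2.\tag{9}
$$

Let $u_t$ be given by Lemma 3 in the standard coordinates of $q$. For $M\ge1$ and $t\le\Gamma^{-2}$, set
$$
v=u_t\,[Q^\star]_M-(1-u_t)M .
$$
With $1_S$ in place of $u_t$, the excess risk of this function would be at most $e^{-M}+C/M$. Hence
$$
\mathcal R(v)-\mathcal R^\star\le C/M+CM(\Gamma\sqrt t)^c .
$$
Let $p$ be the projection of $v$, in $L^2(\gamma')$, onto polynomials of degree at most $k$. Since $\mathbb E_{\gamma'}|\nabla v|^2\le CM^2/t$ and $|v|\le M$, we deduce from (G1), (G2) and (8) that
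$$
\mathcal R(p)-\mathcal R(v)\le\frac{CM}{\sqrt{kt}},\qquad \|p\|_2\le C3^{k/2}M .
$$
Fix $\xi>0$. Choose $M$ large, then $\Gamma^2t$ small, and then $kt$ large, in terms of $\alpha$ and $\xi$ only. This gives $\mathcal R(p)-\mathcal R^\star\le\xi$ with $k=O(\Gamma^2)$.

Minimizing $\mathcal R$ over the corresponding ball of Hermite coefficients is a problem of the type described in Section 3, of size $d^{O(k)}$. It returns $\hat p$ with excess risk at most $2\xi$.

**The quadratic fit.** On $[-B,B]$ we have $\sigma'\ge e^{-B}/4$. Thus (9) and the fourth-moment bound on $Q^\star$ give
$$
\big\|[\hat p]_B-Q^\star\big\|_{L^2(\nu)}\le4e^B\sqrt\xi+C/B .
$$
Let $\hat Q$ be the projection of $[\hat p]_B$ onto quadratics in $L^2(\nu)$. The Gram matrix in the Hermite basis has eigenvalues in $[c,C]$, so mean estimates determine $\hat Q$ to accuracy $1/B$. Since $Q^\star$ is itself a quadratic, projection does not increase the error. By the equivalence of norms,
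$$
\|\hat Q-Q^\star\|_{L^2(q)}\le C\big(e^B\sqrt\xi+1/B\big).
$$
Choose $B$ large and then $\xi$ small, in terms of $\alpha$ and $\delta_0$. Lemma 4(i) shows that $g\propto e^{\hat Q}\gamma\propto e^{\hat Q-Q^\star}q$ is a Gaussian with $\mathrm{TV}(g,q)\le\delta_0$. ∎

## B Gaussian coordinates for sequences of polynomials

This appendix proves Lemma 10. Elements of the $k$th chaos are written $I_k(A)$, with $A$ a symmetric tensor of order $k$. They satisfy $\mathbb E[I_k(A)I_k(A')]=k!\langle A,A'\rangle$. The top-degree component of $I_a(A)I_b(A')$ is $I_{a+b}$ applied to the symmetrization of $A\otimes A'$.

We use two limit theorems [19, Theorems 5.2.7 and 6.2.3].

- **Nualart–Peccati.** Suppose that $\mathbb E I_k(A_j)^2\to1$, and that for each $1\le b<k$ the contraction of $A_j$ with itself over $b$ indices tends to zero in Frobenius norm. Then $I_k(A_j)$ converges in law to $\mathcal N(0,1)$.
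- **Peccati–Tudor.** Consider random vectors whose components lie in chaoses of fixed orders. If their covariance matrices converge and each component converges in law to a Gaussian, then the vectors converge in law to the centered Gaussian with the limiting covariance.

*Proof of Lemma 10.* Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. Let $\mathcal H_k$ be the space of $L^2$-bounded sequences whose $j$th term lies in the $k$th chaos of $\mathbb R^{d_j}$. Equip it with $\langle F,G\rangle=\lim_{\mathcal U}\mathbb E[F_jG_j]$, and identify sequences at distance zero. This is an ultraproduct of Hilbert spaces, hence a Hilbert space.

Put $\mathcal H_{\le k}=\bigoplus_{a\le k}\mathcal H_a$. By (G2), termwise multiplication is a continuous map $\mathcal H_{\le a}\times\mathcal H_{\le b}\to\mathcal H_{\le a+b}$.

For $k\ge1$, call $Z\in\mathcal H_k$ *prime* if it is orthogonal to $FG$ for all $F\in\mathcal H_b$, $G\in\mathcal H_{k-b}$ and $1\le b<k$. The primes of degree $k$ form a closed subspace.

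**Primes generate.** We claim that products of primes of total degree at most $k$, including the empty product, span a dense subspace of $\mathcal H_{\le k}$. This is clear for $k=0$.

For the induction step, $\mathcal H_k$ is the orthogonal sum of its primes and the closed span of the top components of the products $FG$ above. Each such component differs from $FG$ by an element of $\mathcal H_{\le k-1}$. The induction hypothesis applies to that element and to both factors. Continuity of multiplication proves the claim.

Apply the claim to the sequence $(F_j)$, with accuracy $\xi/2$. Only finitely many primes occur in the approximation. Choosing an orthonormal basis of their span in each degree gives orthonormal primes $Z^1,\dots,Z^r$, of degrees $k_1,\dots,k_r$, and a polynomial $\Psi$ such that
$$
\lim_{\mathcal U}\|F_j-\Psi(Z_j)\|_2\le\xi/2 .
$$

**Primes are asymptotically Gaussian.** Let $(I_k(A_j))_j$ be one of these primes, and fix $1\le b<k$. View $A_j$ as a matrix with $b$ row indices and $k-b$ column indices, and let $\lambda_j$ be its operator norm. Its top singular vectors can be taken to be symmetric unit tensors $U_j$ and $W_j$. Then
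$$
k!\,\lambda_j=\mathbb E\big[I_k(A_j)\,I_b(U_j)\,I_{k-b}(W_j)\big],
$$
so primality gives $\lim_{\mathcal U}\lambda_j=0$. The contraction of $A_j$ with itself over $b$ indices has Frobenius norm at most $\lambda_j\|A_j\|_F$, and thus also tends to zero along $\mathcal U$.

The approximation error, the covariances $\mathbb E[Z_j^iZ_j^{i'}]$ and these contraction norms form finitely many real sequences. Pass to a subsequence along which they all converge to their $\mathcal U$-limits. After dropping finitely many terms, (i) holds. By the Nualart–Peccati theorem, each $Z_j^i$ converges in law to $\mathcal N(0,1)$.

Finally, $Z_j^i(X)$ and $Z_j^i(X_t)$ have the same law, and both lie in the $k_i$th chaos of $(X,W)$. Their cross-covariances satisfy
$$
\mathbb E\big[Z_j^i(X_t)Z_j^{i'}(X)\big]=e^{-tk_i}\,\mathbb E\big[Z_j^iZ_j^{i'}\big]\longrightarrow e^{-tk_i}\,1_{\{i=i'\}} .
$$
The Peccati–Tudor theorem gives (ii). ∎
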